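# On Calmness and Hölder Calmness of the Argmin Mapping via Lagrangian Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Klatte and Kummer proved that the argmin mapping of a parametric program is calm if a restricted level set mapping is calm and the feasible set mapping is calm and Lipschitz lower semicontinuous. Their condition is not necessary, even for convex quadratic data. We prove the theorem, for each Hölder order $q\in(0,1]$, under weaker hypotheses. For canonically perturbed convex programs with a Slater point, finitely many constraints and $q$-Hölder continuous gradients, the weaker condition is necessary and sufficient. It consists of one inequality system for each vertex of the multiplier set, and neither solutions nor multipliers have to be unique. For convex quadratic data in this class we compute the best order of calmness. It always has the form $1/(2^m-1)$ or $1/2^m$.

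**Keywords** Argmin mapping · Calmness · Hölder calmness · Non-isolated minimizers · Lagrange multipliers · Convex programs

**Mathematics Subject Classification** 49J53 · 49K40 · 90C25 · 90C31 · 90C34

## 1 Introduction

This paper deals with minimization problems in $\mathbb R^n$ whose objective and feasible set depend on a parameter. We ask when the distance from a perturbed minimizer to the original solution set is locally bounded by a multiple of the $q$-th power of the perturbation. This property of the argmin mapping $\Psi$ is called calmness of order $q$, or simply calmness if $q=1$.

Cánovas et al. [1] showed that, for canonically perturbed linear semi-infinite programs with a Slater point, $\Psi$ is calm exactly when a restricted level set mapping $L$ is calm. Klatte and Kummer [2] carried the implication "$L$ calm $\Rightarrow$ $\Psi$ calm" over to abstract programs, and they refuted the converse by two convex quadratic examples. Hölder versions of the level set condition were obtained by Kruger et al. [3] for convex semi-infinite programs, with a converse for linear data, and by Klatte and Kummer [4] for general programs. This leaves the question of what should replace $L$ in an equivalence for nonlinear data.

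We pursue two aims.

(a) In the abstract setting of [2], we replace $L$ by smaller mappings and omit calmness of the feasible set mapping (Theorem 3.1).

(b) For convex programs with a Slater point, finitely many constraints and $q$-Hölder gradients, we show that the new condition is exact. Under canonical perturbations, $\Psi$ is calm of order $q$ if and only if, for each vertex of the multiplier set, the intersection of $L$ with a level set mapping of the Lagrangian is calm of order $q$ (Theorem 3.2). The same condition gives calmness of order $q$ under a large class of nonconvex perturbations. Certain semi-infinite programs are covered as well.

For $C^2$ data, (b) leads to a test for calmness by partial linearization. For quadratic data, it gives the best Hölder order.

Several earlier results are close to ours. At an isolated solution, the Mangasarian–Fromovitz condition and the second-order sufficient condition for all multipliers are known to imply upper Lipschitz stability [5, 6]. Bonnans and Ioffe [7] characterized quadratic growth for convex $C^2$ programs with multiple solutions and applied it to stability. However, quadratic growth does not imply calmness; see Example 3.1. Wang and Hu [8] recently obtained the exponent $1/3$ for ball-constrained least squares problems.

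Among our tools, the selection of a multiplier by a linearized program is classical in directional sensitivity analysis [9]. The recursion used for quadratic data is a two-scale variant of the degree of singularity of Wang and Pang [10].

Section 2 fixes the models and recalls the results of [1, 2]. Section 3 contains the two main theorems and examples showing the limits of the equivalence. Section 4 treats $C^2$ data and quadratic data, and Sect. 5 concludes.

## 2 Notation and Preliminaries

Let $T$ be a normed space, $M:T\rightrightarrows\mathbb R^n$ and $f:\mathbb R^n\times T\to\mathbb R$. Our abstract model is
$$P(t):\quad f(x,t)\to\min_x\quad\text{s.t. }x\in M(t),\qquad t\text{ near }0.\tag{1}$$
The space $\mathbb R^n$ carries the Euclidean norm, and product spaces carry the sum norm. Let $\Psi(t)$ be the set of global solutions of $P(t)$. We fix $\bar x\in S:=\Psi(0)$ and put
$$\bar\mu:=f(\bar x,0),\qquad d(x):=\operatorname{dist}(x,S),\qquad L(t,\mu):=\{x\in M(t)\mid f(x,0)\le\mu\}.$$
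We assume that, for some $\varrho_f>0$,
$$|f(x,t)-f(y,0)|\le\varrho_f(\|x-y\|+\|t\|)\quad\text{for }x,y\text{ near }\bar x\text{ and }t\text{ near }0.\tag{2}$$

Let $q\in(0,1]$. A multifunction $\Phi$ is *$q$-calm* at $(\bar t,\bar x)\in\operatorname{gph}\Phi$ iff, for some $\varrho>0$,
$$\operatorname{dist}(x,\Phi(\bar t))\le\varrho\|t-\bar t\|^q\quad\text{for all }(t,x)\in\operatorname{gph}\Phi\text{ near }(\bar t,\bar x).$$
It is *calm* iff it is $1$-calm. The mapping $M$ is *Lipschitz l.s.c.* at $(0,\bar x)$ iff $\operatorname{dist}(\bar x,M(t))\le\varrho_M\|t\|$ for some $\varrho_M>0$ and all $t$ near $0$. We omit reference points when they are clear. Constants in $O(\cdot)$ are independent of the points and parameters that vary near their reference values.

Our second model is the convex program with *canonical perturbations*
$$g_0(x)+c'x\to\min_x\quad\text{s.t. }g_i(x)\le b_i\ (i\in I),\qquad t=(c,b)\in\mathbb R^n\times C(I,\mathbb R).\tag{3}$$
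Here $I$ is a compact Hausdorff space with $0\notin I$, all $g_i:\mathbb R^n\to\mathbb R$ (including $g_0$) are convex, $(i,x)\mapsto g_i(x)$ is continuous, and $\|b\|=\max_i|b_i|$. The reference parameter is absorbed into the data, and we normalize $\bar\mu=0$. For (3) we always assume the Slater condition
$$g_i(\tilde x)\le-\alpha\quad(i\in I)\qquad\text{for some }\tilde x\text{ and some }\alpha>0.\tag{4}$$
The $g_i$ are convex and uniformly bounded on bounded sets, so they have a common Lipschitz constant $\varrho_g$ near $\bar x$. The closed convex set $S$ is the zero set of
$$r(x):=\max\{0,\ g_0(x),\ \max_{i\in I}g_i(x)\}.$$

The *multiplier set* $\Lambda$ consists of all $\lambda=(\lambda_i)_{i\in I}\ge0$ with finite support such that
$$\ell_\lambda(x):=g_0(x)+\sum_{i\in I}\lambda_ig_i(x)\ge0\quad\text{for all }x\in\mathbb R^n.$$
Under (4), $\Lambda\neq\emptyset$ by the Karush–Kuhn–Tucker theorem for convex semi-infinite programs [9, Sect. 5.4]. Put
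$$J:=\{i\in I\mid g_i=0\text{ on all of }S\},\qquad J_0:=J\cup\{0\}.$$
On $S$, every term of $\ell_\lambda$ is nonpositive. Hence, for $\lambda\in\Lambda$, the function $\ell_\lambda$ vanishes on $S$ and $\lambda$ is supported in $J$. We shall often require

**(F)** $J$ is finite and consists of isolated points of $I$.

This condition holds whenever $I$ is finite.

An *admissible perturbation* of the convex program is a model (1) with
$$f(x,t)=g_0(x)+\Delta_0(x,t),\qquad M(t)=\{x\mid g_i(x)+\Delta_i(x,t)\le0,\ i\in I\},$$
where $\Delta_i(\cdot,0)=0$ and, for some $\gamma_0$, all $i\in I\cup\{0\}$, all $x,y$ near $\bar x$ and all $t$ near $0$,
$$|\Delta_i(x,t)|\le\gamma_0\|t\|,\qquad|\Delta_i(x,t)-\Delta_i(y,t)|\le\gamma_0\|t\|\,\|x-y\|.\tag{5}$$
The $\Delta_i$ need not be convex or differentiable, and canonical perturbations are admissible. Every admissible perturbation satisfies (2). Its feasible set mapping is Lipschitz l.s.c., because $\bar x+\gamma_0\alpha^{-1}\|t\|(\tilde x-\bar x)\in M(t)$ for small $t$.

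The results we start from are the following.

**Proposition 2.1**

(i) [2, Thm. 3.1] *In (1), let $M$ have closed graph and let $f$ be Lipschitz near $(\bar x,0)$. If $M$ is calm and Lipschitz l.s.c. at $(0,\bar x)$ and $L$ is calm at $((0,\bar\mu),\bar x)$, then $\Psi$ is calm at $(0,\bar x)$.*

(ii) [1, Thm. 3.1] *In (3), let (4) hold and let all data be affine. Then $\Psi$ is calm if and only if $L$ is calm.*

We also use *Hoffman's lemma* [11]: for each matrix $A$ there is $\kappa$ such that $\operatorname{dist}(u,\{v\mid Av\le\beta\})\le\kappa\|(Au-\beta)_+\|$ for all $u$ and all $\beta$ for which this set is nonempty.

## 3 Sufficient and Necessary Conditions for Calmness

We begin with the abstract model. Call a finite set $\mathcal G$ of functions $\psi:\mathbb R^n\to\mathbb R$ vanishing on $S$ a *descent family of order $q$* if there is $\gamma>0$ with the following property. For each $(t,x)\in\operatorname{gph}M$ near $(0,\bar x)$, there are $\psi\in\mathcal G$ and $z\in M(t)$ such that
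$$f(z,t)\le f(x,t)-\psi(x)+\gamma\|t\|\big(\|t\|^q+d(x)\big).\tag{6}$$
With each $\psi\in\mathcal G$ we associate the mapping
$$L_\psi(t,\mu,\nu):=\{x\in L(t,\mu)\mid\psi(x)\le|\nu|^{1+q}\},\qquad\nu\in\mathbb R.$$
Since $L_\psi(0,\bar\mu,0)=L(0,\bar\mu)=S$, this mapping is $q$-calm whenever $L$ is.

**Theorem 3.1** *Consider (1) under assumption (2), and let $q\in(0,1]$. Suppose that*

(i) *$M$ is Lipschitz l.s.c. at $(0,\bar x)$, and*

(ii) *there is a descent family $\mathcal G$ of order $q$ such that each $L_\psi$, $\psi\in\mathcal G$, is $q$-calm at $((0,\bar\mu,0),\bar x)$.*

*Then $\Psi$ is $q$-calm at $(0,\bar x)$.*

*Proof* Let $(t,x)\in\operatorname{gph}\Psi$ be near $(0,\bar x)$, and put $\tau:=\|t\|$. We may assume $\tau>0$ and $d(x)>\tau^q$, since otherwise there is nothing to prove. Then
$$\sigma:=(\tau\,d(x))^{1/(1+q)}\ge\tau.$$
By (i), some $y\in M(t)$ satisfies $\|y-\bar x\|\le2\varrho_M\tau$. With $\gamma_1:=2\varrho_f(1+\varrho_M)$, assumption (2) gives
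$$f(x,0)\le f(x,t)+\varrho_f\tau\le f(y,t)+\varrho_f\tau\le\bar\mu+\gamma_1\tau.$$
Choose $\psi$ and $z$ as in (6). Since $f(x,t)\le f(z,t)$, we get $\psi(x)\le2\gamma\sigma^{1+q}$. Thus
$$x\in L_\psi\big(t,\ \bar\mu+\gamma_1\tau,\ (2\gamma)^{1/(1+q)}\sigma\big).$$
This parameter has distance $O(\sigma)$ from $(0,\bar\mu,0)$, and $\sigma\to0$ as $(t,x)\to(0,\bar x)$. As $\mathcal G$ is finite, (ii) yields $d(x)\le\kappa\sigma^q$ with a fixed $\kappa$. Hence $d(x)^{1+q}\le\kappa^{1+q}\tau^qd(x)^q$, that is, $d(x)\le\kappa^{1+q}\tau^q$. □

The set $\mathcal G=\{0\}$ is always a descent family: take $z=x$. So Theorem 3.1 contains Proposition 2.1(i), without closedness or calmness of $M$.

To weaken the condition on $L$, one must use more than Lipschitz dependence on the parameter. Indeed, the argmin mapping of $\max\{f(x,0),\mu\}$ over $M(t)$ contains $L(t,\mu)$ and equals $S$ at $(0,\bar\mu)$. It can therefore be $q$-calm only if $L$ is.

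We now turn to (3) and show that the Lagrangians provide the right family. For $\lambda\in\Lambda$ write $L_\lambda:=L_{\ell_\lambda}$. Under canonical perturbations, this is the solution mapping of the inequality system
$$g_i(x)\le b_i\ (i\in I),\qquad g_0(x)\le\mu,\qquad\ell_\lambda(x)\le|\nu|^{1+q}.$$
It is $q$-calm if and only if there is $\kappa$ such that
$$d(x)\le\kappa\big(r(x)^q+\ell_\lambda(x)^{q/(1+q)}\big)\quad\text{for all }x\text{ near }\bar x.\tag{7}$$
To obtain (7) from $q$-calmness, take $b_i=\mu=r(x)$ and $\nu=\ell_\lambda(x)^{1/(1+q)}$. Conversely, (7) makes $L_\lambda$ $q$-calm for *every* admissible perturbation, since $r(x)\le\gamma_0\|t\|+|\mu|$ for $x\in L(t,\mu)$ near $\bar x$.

The first lemma needs neither (F) nor differentiability. The choice of $b$ in its proof adapts the argument for linear data in [1]. Passing from an almost optimal point to a minimizer of a tilted problem is a standard device in the study of growth conditions; cf. [12].

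**Lemma 3.1** *Consider (3) under (4). If $\Psi$ is $q$-calm at $(0,\bar x)$, then (7) holds for each $\lambda\in\Lambda$.*

*Proof* Fix $\lambda\in\Lambda$. For $i\in\operatorname{supp}\lambda$ and any $x$,
$$0\le\ell_\lambda(x)\le\lambda_ig_i(x)+\Big(1+\sum_k\lambda_k\Big)r(x).$$
So there is $\omega\ge1$ with $g_i(x)\ge-\omega r(x)$ for all such $i$ and all $x$.

Let $x\notin S$ be near $\bar x$, and abbreviate $d=d(x)$, $r=r(x)$, $\ell=\ell_\lambda(x)$. We may assume $\ell<d^{1+1/q}$, since otherwise $d\le\ell^{q/(1+q)}$. Define $b\in C(I,\mathbb R)$ by
$$b_i:=\max\{g_i(x),-\omega r\}.$$
Then $\|b\|\le\omega r$, the point $x$ lies in $M(0,b)$, and $b_i=g_i(x)$ on $\operatorname{supp}\lambda$. For all $y\in M(0,b)$ it follows that
$$g_0(y)\ge-\sum_i\lambda_ig_i(y)\ge-\sum_i\lambda_ib_i=g_0(x)-\ell.\tag{8}$$

If $\ell=0$, put $z:=x$ and $c:=0$. Otherwise let $\theta:=8\ell/d^2$, let $z$ minimize $g_0+\frac\theta2\|\cdot-x\|^2$ over $M(0,b)$, and put $c:=\theta(z-x)$. In this case (8) gives $\frac\theta2\|z-x\|^2\le\ell$, and by convexity $z$ minimizes $g_0(y)+c'y$ over $M(0,b)$. In both cases,
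$$z\in\Psi(c,b),\qquad\|z-x\|\le d/2,\qquad\|c\|\le4\ell/d\le4d^{1/q}.$$
In particular, $((c,b),z)\to(0,\bar x)$ as $x\to\bar x$. The $q$-calmness of $\Psi$ gives
$$d/2\le d(z)\le\varrho\,(\omega r+4\ell/d)^q.$$
Therefore $d\le2\varrho(2\omega r)^q$ or $d^{1+q}\le2\varrho(8\ell)^q$. This proves (7). □

Next we collect some consequences of (F). Part (ii) is Mangasarian's observation [13] that gradients are constant on solution sets, applied to the constraints as well.

**Lemma 3.2** *Assume (4) and (F). Let the $g_j$, $j\in J_0$, be differentiable on an open ball $V$ around $\bar x$, and put $a_j:=\nabla g_j(\bar x)$.*

(i) *For each $\hat x$ in the relative interior $\operatorname{ri}S$, one can decrease $\alpha>0$ so that $g_i(\hat x)\le-\alpha$ for all $i\in I\setminus J$.*

(ii) *For $j\in J_0$, one has $a_j'(p-\bar x)=0$ for $p\in S$, and $\nabla g_j(p)=a_j$ for $p\in S\cap V$.*

(iii) *$\Lambda=\{\lambda\in\mathbb R^J_+\mid a_0+\sum_{j\in J}\lambda_ja_j=0\}$, and this set is a nonempty polytope.*

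*Proof* (i) A convex function that is nonpositive on $S$ and zero at $\hat x$ vanishes on $S$. Hence $g_i(\hat x)<0$ on $I\setminus J$, and this index set is compact by (F).

(ii) The first claim holds because $g_j$ vanishes on the segment $[\bar x,p]$. The nonnegative function $g_j(x)-a_j'(x-\bar x)$ thus attains its minimum at $p$, which gives the second claim.

(iii) For $\lambda\in\mathbb R^J_+$, the convex function $\ell_\lambda$ vanishes at $\bar x$. It is therefore nonnegative if and only if $\nabla\ell_\lambda(\bar x)=0$. Boundedness follows from $0\le\ell_\lambda(\tilde x)\le g_0(\tilde x)-\alpha\sum_j\lambda_j$. □

**Lemma 3.3** *Assume (4) and (F), and let the $g_j$, $j\in J_0$, have $q$-Hölder continuous gradients near $\bar x$. Then, for every admissible perturbation, $\{\ell_\lambda\mid\lambda\text{ a vertex of }\Lambda\}$ is a descent family of order $q$.*

*Proof* Fix $\hat x$ and $\alpha$ as in Lemma 3.2(i). Let $(t,x)\in\operatorname{gph}M$ be near $(0,\bar x)$, and let $p$ be the projection of $x$ onto $S$. Put
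$$\tau:=\|t\|,\qquad G_i:=g_i+\Delta_i(\cdot,t),\qquad\beta_j:=-\Delta_j(p,t)\quad(j\in J).$$
Then $\|\beta\|=O(\tau)$.

*Choice of the vertex.* Let $\lambda$ be a vertex minimizing $\lambda'\beta$ over $\Lambda$. By Lemma 3.2(iii) and linear programming duality,
$$\min\{a_0'h\mid a_j'h\le\beta_j,\ j\in J\}=-\lambda'\beta.$$
Hoffman's lemma, applied at the origin, gives $h$ with
$$a_j'h\le\beta_j\ (j\in J),\qquad a_0'h\le-\lambda'\beta,\qquad\|h\|\le\kappa_1\tau,\tag{9}$$
where $\kappa_1$ is a fixed constant.

*An almost feasible point.* Put $\kappa_2:=(\varrho_g\kappa_1+\gamma_0)/\alpha$ and
$$p_1:=p+\kappa_2\tau(\hat x-p)\in S,\qquad w:=p_1+h.$$
For $i\in I\setminus J$, convexity gives $g_i(p_1)\le-\kappa_2\alpha\tau$, and so
$$G_i(w)\le(-\kappa_2\alpha+\varrho_g\kappa_1+\gamma_0)\tau=0.$$
For $j\in J_0$ we have $g_j(p_1)=0$ and $\nabla g_j(p_1)=a_j$. Since $\|w-p\|=O(\tau)$, the Hölder continuity of $\nabla g_j$ and (5) imply
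$$G_j(w)\le a_j'h+\Delta_j(p,t)+\kappa_3\tau^{1+q}$$
with a fixed $\kappa_3$. By (9), therefore,
$$G_i(w)\le\kappa_3\tau^{1+q}\quad(i\in I),\qquad G_0(w)\le\Delta_0(p,t)-\lambda'\beta+\kappa_3\tau^{1+q}.$$

*A feasible point.* Let $\theta:=2\kappa_3\tau^{1+q}/\alpha$ and $z:=w+\theta(\tilde x-w)$. By (5), $\Delta_i(z,t)\le(1-\theta)\Delta_i(w,t)+O(\tau\theta)$ uniformly in $i$. Hence, for small $\tau$ and all $i\in I$,
$$G_i(z)\le(1-\theta)G_i(w)-\theta\alpha+O(\tau\theta)\le\kappa_3\tau^{1+q}-\theta\alpha/2=0.$$
So $z\in M(t)$. Since $\|z-w\|=O(\tau^{1+q})$, we also have
$$f(z,t)\le\Delta_0(p,t)-\lambda'\beta+O(\tau^{1+q}).\tag{10}$$

*Comparison with $x$.* From $x\in M(t)$ and (5) we obtain
$$\begin{aligned}\ell_\lambda(x)&\le f(x,t)-\Delta_0(x,t)-\sum_{j\in J}\lambda_j\Delta_j(x,t)\\&\le f(x,t)-\Delta_0(p,t)+\lambda'\beta+O(\tau\,d(x)).\end{aligned}$$
Adding this to (10) gives (6) with $\psi=\ell_\lambda$. □

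**Theorem 3.2** *Consider the convex program (3) under (4) and (F). Let $q\in(0,1]$, and let the $g_j$, $j\in J_0$, have $q$-Hölder continuous gradients near $\bar x$. The following are equivalent, where (i)–(iii) refer to canonical perturbations:*

(i) *$\Psi$ is $q$-calm at $(0,\bar x)$.*

(ii) *$L_\lambda$ is $q$-calm at $(0,\bar x)$ for every $\lambda\in\Lambda$.*

(iii) *$L_\lambda$ is $q$-calm at $(0,\bar x)$ for every vertex $\lambda$ of $\Lambda$.*

(iv) *The argmin mapping of every admissible perturbation is $q$-calm at $(0,\bar x)$.*

*Proof* Lemma 3.1 gives (i)⇒(ii). The implications (ii)⇒(iii) and (iv)⇒(i) are immediate. Assume (iii), so that (7) holds at all vertices, and take any admissible perturbation. Its feasible set mapping is Lipschitz l.s.c., and its mappings $L_\lambda$ at the vertices are $q$-calm by (7). Lemma 3.3 and Theorem 3.1 now give (iv). □

For affine data, $\ell_\lambda\equiv0$ for all $\lambda\in\Lambda$, so $L_\lambda$ reduces to $L$. Lemma 3.1 and Theorem 3.1 then give back Proposition 2.1(ii) and its Hölder version [3], without (F).

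The first example shows why all vertices must be tested. The other two show that, for $q=1$, one can neither drop (F) nor replace Lipschitz gradients by continuous ones.

*Example 3.1* Consider $\min x_2$ s.t. $x_1^2-x_2\le0$. This is Example 3.2 of [2], where $L$ is not calm. Here $S=\{0\}$, $\Lambda=\{1\}$, $\ell_1(x)=x_1^2$ and $|x_2|\le r(x)$. Thus (7) holds with $q=1$, and Theorem 3.2 shows that $\Psi$ is calm.

Now add the redundant constraint $-x_2\le0$. The feasible set and the quadratic growth of the objective on it are unchanged. But $\Lambda$ gains a vertex with $\ell_\lambda\equiv0$, for which (7) fails along $x=(s,0)$ if $q>1/2$. Hence $\Psi$ is no longer calm. □

*Example 3.2* Let $I$ be the unit circle in $\mathbb R^2$, let $e=(1,0)$, and put
$$g_i(x)=i'x-1,\qquad g_0(x)=\tfrac12\|x-2e\|^2-\tfrac12.$$
Then $S=J=\{e\}$, and the unique multiplier has $\ell_\lambda(x)=\frac12\|x-e\|^2$. So (7) holds with $q=1$.

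For $x=(1,s)$, put $j:=(1,-s)/\sqrt{1+s^2}$ and $b_i:=\max\{g_i(x),g_j(x)\}$. Then $\|b\|=O(s^2)$, the point $x$ is feasible, constraint $j$ is active, and $-\nabla g_0(x)$ is a positive multiple of $j$. Thus $x\in\Psi(0,b)$ while $d(x)=|s|$, and $\Psi$ is not calm. Here $J$ is finite, but $e$ is not isolated in $I$. □

*Example 3.3* Minimize the convex $C^1$ function $g_0(x)=x_2+(x_1^4+|x_2|^3)^{1/2}$ subject to $-x_2\le0$. Then $S=\{0\}$, $\Lambda=\{1\}$, $\ell_1(x)\ge x_1^2$ and $|x_2|\le r(x)$. So (7) holds with $q=1$.

For $s>0$, the point $x=(s^5,s^6)$ lies in $\Psi(c,b)$ with $b=-s^6$ and $c=(-\partial_1g_0(x),0)$. Since $\|c\|\le2s^6$ and $d(x)\ge s^5$, the mapping $\Psi$ is not calm. □

## 4 Application to Special Classes

Throughout this section we consider (3) under (4) and (F). Let $E$ be the linear span of $S-\bar x$, and put
$$N:=\{x\mid g_i(x)\le0,\ i\in I\setminus J\}.$$

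### 4.1 An Estimate for Intersections

The constraints outside $J$ can be handled by the usual Slater argument.

**Lemma 4.1** *If $K\supset S$ is closed and convex, then $\operatorname{dist}(x,K\cap N)=O(\operatorname{dist}(x,K)+r(x))$ for $x$ near $\bar x$.*

*Proof* Take $\hat x$ and $\alpha$ as in Lemma 3.2(i), whose proof does not use differentiability. Let $y$ be the projection of $x$ onto $K$. Then $g_i(y)\le\eta:=r(x)+\varrho_g\|x-y\|$ for all $i\in I$, and $\eta\le\alpha$ for $x$ near $\bar x$. By convexity, $y+(\eta/\alpha)(\hat x-y)\in K\cap N$. □

### 4.2 Convex Programs with Twice Differentiable Data

Let the $g_j$, $j\in J_0$, be $C^2$ near $\bar x$. For $\lambda\in\Lambda$ put $H_\lambda:=\nabla^2\ell_\lambda(\bar x)$ and
$$C_\lambda:=\{v\mid a_j'v\le0\ (j\in J_0),\ H_\lambda v=0\},\qquad S_\lambda:=(\bar x+C_\lambda)\cap N.$$
Since $\nabla\ell_\lambda$ vanishes on the convex set $S$ near $\bar x$, we have $E\subset\ker H_\lambda$. Together with Lemma 3.2(ii), this gives $E\subset C_\lambda$ and $S\subset S_\lambda$.

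**Theorem 4.1** *Assume (4) and (F), and let the $g_j$, $j\in J_0$, be $C^2$ near $\bar x$.*

(i) *$\Psi$ is calm at $(0,\bar x)$ if and only if, for every vertex $\lambda$ of $\Lambda$, the sets $S_\lambda$ and $S$ coincide near $\bar x$.*

(ii) *If the Hessians of these functions are Lipschitz near $\bar x$ and $\Psi$ is $q$-calm at $(0,\bar x)$ for some $q>1/2$, then $\Psi$ is calm there.*

*Proof* Fix a vertex $\lambda$ and write $H=H_\lambda$. By Theorem 3.2, it suffices to examine (7).

Suppose first that $S_\lambda=S$ near $\bar x$. Let $x$ be near $\bar x$, with projection $p$ onto $S$. We have $a_j'(x-\bar x)\le g_j(x)\le r(x)$ for $j\in J_0$, and $H(x-\bar x)=H(x-p)$. Hoffman's lemma and Lemma 4.1 with $K=\bar x+C_\lambda$ give
$$d(x)=\operatorname{dist}(x,S_\lambda)=O\big(r(x)+\|H(x-p)\|\big).$$
As $H$ is positive semidefinite, Taylor expansion at $p$ shows that, for $x\to\bar x$,
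$$\|H(x-p)\|^2\le\|H\|\,(x-p)'H(x-p)=2\|H\|\,\ell_\lambda(x)+o(d(x)^2).$$
These two estimates yield (7) with $q=1$.

Suppose now that $S_\lambda$ and $S$ differ in every neighborhood of $\bar x$. Let $V$ be an arbitrarily small open ball around $\bar x$. Choose $x\in V\cap(S_\lambda\setminus S)$ and $\hat x\in V\cap\operatorname{ri}S$. Then $v:=x-\hat x\in C_\lambda$. Let $p$ be the last point of the segment from $\hat x$ to $x$ that belongs to $S$, and put $x_s:=p+sv$ for small $s>0$. We estimate the three quantities in (7) at $x_s$.

First, $d(x_s)\ge\delta s$ for some $\delta>0$. This is clear if $v\notin E$. If $v\in E$, then $p$ lies on the relative boundary of $S$. So there is a unit vector $u$ with $u'(y-p)\le0$ for $y\in S$ and $u'(\hat x-p)<0$. Then $u'v>0$ and $d(x_s)\ge s\,u'v$.

Second, $r(x_s)=O(s^2)$, because $x_s\in[\hat x,x]\subset N$ and $g_j(x_s)=s\,a_j'v+O(s^2)$ for $j\in J_0$.

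Third, let $p_\theta:=\theta\bar x+(1-\theta)p\in S$ with $0<\theta\le1$. Convexity and $Hv=0$ imply
$$0\le\ell_\lambda(p_\theta+\theta sv)\le\theta\,\ell_\lambda(\bar x+sv)=o(s^2).$$
Hence $v'\nabla^2\ell_\lambda(p_\theta)v=0$, and letting $\theta\downarrow0$ gives $v'\nabla^2\ell_\lambda(p)v=0$. Thus $\ell_\lambda(x_s)=o(s^2)$, and even $\ell_\lambda(x_s)=O(s^3)$ if the Hessians are Lipschitz.

It follows that (7) with $q=1$ fails on $V$ for every $\kappa$, which proves (i). For Lipschitz Hessians, (7) would require $s=O(s^{2q}+s^{3q/(1+q)})$. This is false for $q>1/2$, which proves (ii). □

If $S=\{\bar x\}$, the condition in (i) reads $C_\lambda=\{0\}$ for all vertices. This is the second-order sufficient condition for all multipliers used in [5].

### 4.3 Convex Programs with Quadratic Data

Now let the $g_j$, $j\in J_0$, be convex quadratic (possibly affine) functions with Hessians $A_j$. By Lemma 3.2(ii), $a_j\perp E$ and $E\subset\ker A_j$. Consequently $S=(\bar x+E)\cap N$, and for all $p\in S$ and $u\in\mathbb R^n$,
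$$g_j(p+u)=a_j'u+\tfrac12u'A_ju,\qquad\ell_\lambda(p+u)=\tfrac12u'H_\lambda u.\tag{11}$$
For a vertex $\lambda$ of $\Lambda$, define polyhedral cones $C^0\supset C^1\supset\dots\supset E$ and index sets $D^0\subset D^1\subset\cdots$ by
$$\begin{aligned}C^0&:=\{v\mid a_j'v\le0,\ j\in J_0\},\qquad C^1:=C_\lambda,\\D^k&:=\{j\in J_0\mid a_j'v=0\text{ for all }v\in C^k\},\\C^{k+2}&:=\{v\in C^{k+1}\mid A_jv=0\text{ for all }j\in D^k\}.\end{aligned}$$
Each $D^k$ can be found by linear programming. Note that
$$a_j'v<0\quad\text{for }v\in\operatorname{ri}C^k\text{ and }j\in J_0\setminus D^k.\tag{12}$$

The cones reach $E$ after finitely many steps. To see this, suppose that $C^{k+2}=C^k$, and take $v\in\operatorname{ri}C^k$ and $\hat x\in\operatorname{ri}S$. For $j\in D^k$ we have $a_j'v=0$ and $A_jv=0$. By (11), (12) and Lemma 3.2(i), $\hat x+sv\in S$ for small $s>0$. Thus $v\in E$, and so $C^k=E$. If instead $C^{k+2}\ne C^k$, the dimension drops, since $C^{k+2}$ is the intersection of $C^k$ with a subspace. Hence
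$$k(\lambda):=\min\{k\mid C^k=E\}\le2(n-\dim E).$$
Finally, for $m\ge0$ put
$$q_{2m}:=\frac1{2^m},\qquad q_{2m+1}:=\frac1{2^{m+1}-1}.$$
This is the nonincreasing sequence $1,1,\frac12,\frac13,\frac14,\frac17,\frac18,\frac1{15},\dots$

**Theorem 4.2** *Assume (4) and (F), and let the $g_j$, $j\in J_0$, be convex quadratic. Let $k^*$ be the maximum of $k(\lambda)$ over the vertices of $\Lambda$. Then, for $q\in(0,1]$, the mapping $\Psi$ is $q$-calm at $(0,\bar x)$ if and only if $q\le q_{k^*}$. In particular, the best order is attained and is the same at all points of $S$.*

*Proof* Fix a vertex $\lambda$ and put $k=k(\lambda)$. By Theorem 3.2, we have to show that (7) holds if and only if $q\le q_k$. For $\tau\in(0,1]$ define
$$s_0:=\tau,\qquad s_1:=\tau^{(1+q)/2},\qquad s_{i+2}:=\sqrt{s_i}.$$
Then $s_i=\tau^{e_i}$ with $e_{2m}=2^{-m}$ and $e_{2m+1}=(1+q)2^{-m-1}$. The exponents $e_i$ are nonincreasing, and strictly decreasing if $q<1$. Moreover,
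$$e_k\ge q\iff q\le q_k.\tag{13}$$

*The case $q\le q_k$.* Let $x=\bar x+u\notin S$ be near $\bar x$, and put $\tau:=\max\{r(x),\ell_\lambda(x)^{1/(1+q)}\}$. By (11),
$$a_j'u\le s_0\quad(j\in J_0),\qquad\|H_\lambda u\|=O(s_1).\tag{14}$$
We claim that $\operatorname{dist}(u,C^i)=O(s_i)$ for each $i$. For $i=0,1$ this follows from (14) and Hoffman's lemma.

Assume the claim for $i$, and let $j\in D^i$. Then $|a_j'u|=O(s_i)$, so $\frac12u'A_ju\le\tau-a_j'u=O(s_i)$, and hence $\|A_ju\|=O(s_{i+2})$. Since
$$C^{i+2}=\{v\in C^1\mid A_jv=0,\ j\in D^i\},$$
(14) and Hoffman's lemma give the claim for $i+2$.

In particular, $\operatorname{dist}(u,E)=O(s_k)$. Lemma 4.1 with $K=\bar x+E$ and (13) yield $d(x)=O(s_k)=O(\tau^q)$, which is (7).

*The case $q>q_k$.* Here $k\ge2$, so $q_k\le1/2$. If (7) holds for some exponent, it holds for all smaller ones. We may therefore assume $q_k<q<1$.

Choose $v_i\in\operatorname{ri}C^i$ for $0\le i<k$, with $v_{k-1}\notin E$. This is possible because $C^{k-1}\ne E$. Take $\hat x\in\operatorname{ri}S$ arbitrarily close to $\bar x$, and put
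$$u:=\varepsilon\sum_{i=0}^{k-1}s_{i+1}v_i,\qquad x_\tau:=\hat x+u,$$
where $\varepsilon>0$ will be fixed below. Since $H_\lambda v_i=0$ for $i\ge1$, we have $\ell_\lambda(x_\tau)=O(s_1^2)=O(\tau^{1+q})$.

Let $j\in J_0$, and let $m$ be the first index with $j\in D^m$. Then $m\le k$, because $D^k=J_0$. As $A_jv_i=0$ for $i\ge m+2$,
$$\tfrac12u'A_ju\le\kappa_0\varepsilon^2s_{m+2}^2=\kappa_0\varepsilon^2s_m,$$
with $\kappa_0$ independent of $\varepsilon$ and $\tau$. Also $a_j'v_i\le0$ for all $i$. If $m=0$, this gives $g_j(x_\tau)\le\kappa_0\varepsilon^2\tau$. If $m\ge1$, it gives
$$g_j(x_\tau)\le\varepsilon s_m\,(a_j'v_{m-1}+\kappa_0\varepsilon).$$
By (12), we can fix $\varepsilon$ so that the last expression is negative for all such $j$.

For small $\tau$ we also have $x_\tau\in N$, by Lemma 3.2(i). Hence $r(x_\tau)=O(\tau)$, and the right-hand side of (7) at $x_\tau$ is $O(\tau^q)$. On the other hand,
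$$d(x_\tau)\ge\operatorname{dist}(u,E)\ge\varepsilon s_k\operatorname{dist}(v_{k-1},E)-O(s_{k-1}).$$
Here $s_{k-1}=o(s_k)$ and $s_k=\tau^{e_k}$ with $e_k<q$. Since $x_\tau\to\hat x$ as $\tau\downarrow0$, (7) fails in every neighborhood of $\bar x$.

The last assertion holds because the $a_j$, the $A_j$, $\Lambda$ and $E$ do not depend on the choice of $\bar x\in S$. □

*Example 4.1* All values $q_k$ occur. For $m\ge1$ consider, in $\mathbb R^{m+1}$,
$$\min x_0\quad\text{s.t. }x_i^2-x_{i-1}\le0\quad(i=1,\dots,m).$$
The Slater condition holds, $S=\{0\}$, and the unique multiplier has $\ell_\lambda(x)=x_1^2$. We have $C^0=\{v\mid v_0=0,\ v_1,\dots,v_{m-1}\ge0\}$. Put $K^l:=\{v\in C^0\mid v_0=\dots=v_l=0\}$. The recursion gives $C^{2l-1}=C^{2l}=K^l$ for $1\le l\le m$. So $k^*=2m-1$, and the best order for $\Psi$ is $1/(2^m-1)$.

The level set condition cannot reach this order. The points with $x_i=s^{2^{m-i}}$ show that $L$ is not $q$-calm for $q>1/2^m$.

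Adding the redundant constraint $-x_0\le0$ creates a second vertex with $H_\lambda=0$. For this vertex, $C^{2l}=C^{2l+1}=K^l$ for $0\le l\le m$. Then $k^*=2m$, and the best order is $1/2^m$. □

## 5 Conclusions

The sufficient condition of Klatte and Kummer remains valid without calmness of the feasible set mapping, and with $L$ replaced by the smaller mappings of a descent family. For convex programs satisfying the Slater condition and (F), with $q$-Hölder gradients of the $g_j$, $j\in J_0$, the Lagrangians at the vertices of the multiplier set form such a family. The resulting condition is then also necessary under canonical perturbations. This gives a nonlinear counterpart of the equivalence of Cánovas et al., a test for calmness with $C^2$ data, and the exact Hölder order with quadratic data.

The equivalence does not extend in this form to all convex semi-infinite programs, nor, for $q=1$, to all $C^1$ data (Examples 3.2 and 3.3). For nonconvex unperturbed problems, Theorem 3.1 provides a sufficient condition only.
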